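# Slope formulas for the Lipschitz modulus in convex semi-infinite optimization: an elementary proof and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract** Cánovas, Hantoute, López and Parra [J. Glob. Optim. **41**, 1–13 (2008)] stated four expressions for the Lipschitz modulus of the optimal set mapping of a canonically perturbed convex semi-infinite program, assuming that the inverse mapping is metrically regular. Two involve a global slope, and we prove them exactly as stated. The other two involve the strong slope and the regular subdifferential. We show by an example that these two are false as printed, and we prove them, with no further assumption on the program, once the residual is required to tend to zero in the upper limit. The proof is short and self-contained. Its main step is an explicit tightening of the right-hand sides, which replaces the analysis of multipliers and active indices.

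**Keywords** Convex semi-infinite programming · Metric regularity · Optimal set · Lipschitz modulus · Slope

**Mathematics Subject Classification** 90C34 · 49J53 · 90C25 · 90C31

## 1 Introduction

This note concerns the use of slopes to measure how optimal solutions respond to perturbations. Slope criteria for metric regularity were developed by Azé and Corvellec [1], Ioffe [9–11], and Ngai and Théra [12], among others. Cánovas, Hantoute, López and Parra [3] brought them to convex semi-infinite optimization, and their paper is one of the sources of the estimates in [4]. Our purpose is to give an elementary proof of the main result of [3], its Theorem 3, and to correct two of its four formulas.

The model is

$$
P(c,b):\quad \operatorname{Inf}\ f(x)+\langle c,x\rangle\quad\text{s.t. } g_t(x)\le b_t,\ \ t\in T. \tag{1}
$$

Here $T$ is a compact metric space, the functions $f,g_t:\mathbb R^n\to\mathbb R$ are convex, and $g_t(x)$ is continuous in $t$ for every $x$. We fix an arbitrary norm on $\mathbb R^n$, with dual norm $\|\cdot\|_*$ and dual distance $d_*$. Parameters $p=(c,b)\in\mathbb R^n\times C(T,\mathbb R)$ are measured by $\|p\|:=\max\{\|c\|,\|b\|_\infty\}$.

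Let $\mathcal F^*(p)$ be the closed, possibly empty, set of optimal solutions of (1), and let $\mathcal G^*(x):=\{p\mid x\in\mathcal F^*(p)\}$. Fix $\bar p=(\bar c,\bar b)$ and $\bar x\in\mathcal F^*(\bar p)$. The mapping $\mathcal G^*$ is *metrically regular* at $(\bar x,\bar p)$ if there are $\kappa,\delta>0$ such that

$$
d(x,\mathcal F^*(p))\le\kappa\, d(p,\mathcal G^*(x))\quad\text{whenever } \|x-\bar x\|<\delta,\ \|p-\bar p\|<\delta. \tag{2}
$$

The infimum of these $\kappa$ is the *regularity modulus* $\operatorname{reg}\mathcal G^*(\bar x\mid\bar p)$, which is also the Lipschitz modulus of $\mathcal F^*$ (see [11, Prop. 2.2]).

Theorem 3 of [3] expresses this number through slopes of a residual $f_p(x)$, the distance from $p$ to a truncation of $\mathcal G^*(x)$. The proof there has two parts. The first establishes that $f_p$ is lower semicontinuous, using the Karush–Kuhn–Tucker (KKT) conditions, Carathéodory's theorem, a bound on multipliers, convergence of subgradients and Urysohn's lemma. The second combines a slope formula quoted from [10], an identity between slopes and subdifferentials from [9], the local single-valuedness of $\mathcal F^*$ from [5], and Ekeland's principle. The later general criteria of [12] concern the lower semicontinuous envelope of the residual, so they do not dispense with the first part.

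Our proof of the formulas uses none of the tools just listed. The first part reduces to the observation that an optimal point stays optimal when the constraints are tightened without excluding it. We have not seen this used to prove lower semicontinuity of $f_p$. The second part reduces to moving along a segment and minimizing one penalized function. Both devices are known: the segment argument appears in the proof of [12, Thm. 2], and the minimization is the finite-dimensional form of the variational principles, in the spirit of Hiriart-Urruty [7] and Borwein and Preiss [2].

The correction concerns the first two formulas of [3, Thm. 3]. Their upper limits run over all nearby points with positive residual, and in that form they are false (Example 1). The residual must also tend to zero, as it does in [12, Cor. 1] and in the fourth formula of [3]. The printed forms do hold when $f$ and all the $g_t$ are differentiable at $\bar x$.

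Section 2 introduces the slopes and the penalty. Section 3 proves the lower semicontinuity of the residual. Section 4 proves the formulas and then examines the two printed ones that need correction.

## 2 Preliminaries

Inequalities and maxima in $C(T,\mathbb R)$ are pointwise, and real numbers are identified with constant functions. We write $g(x)$ for the function $t\mapsto g_t(x)$, so the constraints of (1) read $g(x)\le b$. A real function on $\mathbb R^n\times T$ that is convex in $x$ and continuous in $t$ is jointly continuous [13, Thm. 10.7]. Since $T$ is compact, it follows that $g:\mathbb R^n\to C(T,\mathbb R)$ is continuous.

We use the conventions $d(x,\emptyset)=+\infty$, $1/0=+\infty$ and $1/(+\infty)=0$. An upper limit of nonnegative quantities is the supremum of the upper limits along all admissible sequences, and is $0$ if there is no such sequence.

**Definition 1** Let $\varphi:\mathbb R^n\to\mathbb R$ and $z\in\mathbb R^n$.

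(a) The *strong slope* of $\varphi$ at $z$ is

$$
|\nabla\varphi|(z):=\limsup_{y\to z,\ y\ne z}\frac{\max\{\varphi(z)-\varphi(y),0\}}{\|z-y\|}.
$$

(b) The *regular subdifferential* $\widehat\partial\varphi(z)$ consists of the vectors $v$ such that

$$
\varphi(y)\ge\varphi(z)+\langle v,y-z\rangle+o(\|y-z\|).
$$

Part (b) is equivalent to the definition by subderivatives used in [3]; see [14, 8.3 and 8.4]. Every $v\in\widehat\partial\varphi(z)$ satisfies $\varphi(z)-\varphi(y)\le\|v\|_*\|y-z\|+o(\|y-z\|)$, so

$$
|\nabla\varphi|(z)\le d_*(0_n,\widehat\partial\varphi(z)). \tag{3}
$$

The following smooth substitute for the norm will serve as a penalty.

**Lemma 1** *For every $x\in\mathbb R^n$ and $\varepsilon>0$ there is a differentiable, $1$-Lipschitz function $h:\mathbb R^n\to\mathbb R$ such that*

$$
\|y-x\|\le h(y)\le\|y-x\|+\varepsilon\quad\text{for all } y.
$$

*In particular, $\|\nabla h(y)\|_*\le1$ for all $y$.*

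*Proof* Take $h(y):=\varepsilon/2+\int\|y-x-u\|\,\eta(u)\,du$, where $\eta$ is a smooth probability density supported in $\{\|u\|\le\varepsilon/2\}$. A convolution with $\eta$ is smooth, and the other properties follow from the triangle inequality. □

## 3 Stability of $\mathcal G^*$

In this section we assume only the Slater condition: there are $x^0\in\mathbb R^n$ and $\rho>0$ with

$$
g(x^0)\le\bar b-2\rho. \tag{4}
$$

Metric regularity implies (4). Indeed, for small $\rho$, inequality (2) with $x=\bar x$ and $p=(\bar c,\bar b-2\rho)$ shows that $\mathcal F^*(p)\neq\emptyset$.

Fix any $x^0$ and $\rho$ satisfying (4). Following [3], put

$$
w:=g(x^0)+\rho,\qquad V:=\{(c,b)\mid b\ge w\},\qquad \mathcal G_V^*(x):=\mathcal G^*(x)\cap V.
$$

The set $V$ is a closed convex neighborhood of $\bar p$. For $p\in V$, the *residual* is

$$
f_p(x):=d(p,\mathcal G_V^*(x)). \tag{5}
$$

**Theorem 1** *Assume (4) and let $p\in V$. Then $f_p$ is finite and lower semicontinuous on $\mathbb R^n$, and the distance in (5) is attained. In particular, $f_p(x)=0$ if and only if $x\in\mathcal F^*(p)$.*

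*Proof* If $u$ is a subgradient of $f$ at $x$, then $(-u,\max\{g(x),w\})\in\mathcal G_V^*(x)$. Thus $f_p$ is finite.

Write $p=(c,b)$, and suppose that $x^r\to x$ and $f_p(x^r)\to\alpha<+\infty$. It suffices to find $q\in\mathcal G_V^*(x)$ with $\|q-p\|\le\alpha$. This gives lower semicontinuity, and the case of a constant sequence gives attainment.

Choose $(c^r,b^r)\in\mathcal G_V^*(x^r)$ with $\alpha_r:=\|(c^r,b^r)-p\|\to\alpha$. Passing to a subsequence, assume $c^r\to\tilde c$. The functions $b^r$ need not have a convergent subsequence, so we replace them by

$$
\beta^r:=\max\{g(x^r),\ w,\ b-\alpha_r\}.
$$

Each of these three functions is at most $b^r$, so $g(x^r)\le\beta^r\le b^r$. Hence $x^r$ is still optimal for $P(c^r,\beta^r)$. Moreover, $b-\alpha_r\le\beta^r\le b+\alpha_r$, and $\beta^r$ converges uniformly to

$$
\beta:=\max\{g(x),\ w,\ b-\alpha\}.
$$

Therefore $q:=(\tilde c,\beta)$ belongs to $V$, $\|q-p\|\le\alpha$, and $x$ is feasible for $P(q)$.

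Optimality of $x$ follows by the classical Slater point argument (cf. [8]). Let $g(y)\le\beta$ and $0<\tau<1$, and put $y_\tau:=(1-\tau)y+\tau x^0$. Since $g(x^0)=w-\rho\le\beta-\rho$, convexity gives $g(y_\tau)\le\beta-\tau\rho$. So $g(y_\tau)\le\beta^r$ for large $r$, and then

$$
f(x^r)+\langle c^r,x^r\rangle\le f(y_\tau)+\langle c^r,y_\tau\rangle .
$$

Letting $r\to\infty$ and then $\tau\to0$ yields $f(x)+\langle\tilde c,x\rangle\le f(y)+\langle\tilde c,y\rangle$. Thus $q\in\mathcal G_V^*(x)$. □

*Remark 1* The remaining assertion of [3, Thm. 2], that $\mathcal G_V^*$ has closed graph, follows at once. If $p^r\in\mathcal G_V^*(x^r)$ and $(x^r,p^r)\to(x,p)$, then $p\in V$ and $f_p(x)\le\liminf_r f_p(x^r)\le\lim_r\|p-p^r\|=0$.

## 4 Regularity modulus of $\mathcal G^*$

For $p\in V$ and $z\in\mathbb R^n$ with $f_p(z)>0$, consider the three slopes

$$
s_1(z,p):=|\nabla f_p|(z),\qquad s_2(z,p):=d_*(0_n,\widehat\partial f_p(z)),\qquad s_3(z,p):=\sup_{y\ne z}\frac{f_p(z)-f_p(y)}{\|z-y\|}.
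$$

For $i=1,2,3$, define

$$
L_i:=\limsup_{\substack{(z,p)\to(\bar x,\bar p)\\ f_p(z)>0}}s_i(z,p)^{-1},\qquad
L_i^0:=\limsup_{\substack{(z,p)\to(\bar x,\bar p)\\ f_p(z)\searrow0}}s_i(z,p)^{-1},
$$

where $f_p(z)\searrow0$ means that $f_p(z)$ is positive and tends to $0$. Clearly $L_i^0\le L_i$. The four expressions printed in [3, Thm. 3] are $L_1$, $L_2$, $L_3$ and $L_3^0$.

**Theorem 2** *Let $\mathcal G^*$ be metrically regular at $(\bar x,\bar p)$, and let $V$ be defined by any $x^0$ and $\rho$ satisfying (4). Then*

$$
\operatorname{reg}\mathcal G^*(\bar x\mid\bar p)=L_1^0=L_2^0=L_3=L_3^0 .
$$

*Proof* Write $\bar\kappa:=\operatorname{reg}\mathcal G^*(\bar x\mid\bar p)$.

*Step 1: the four limits lie in $[0,\bar\kappa]$.* Let $\kappa>\bar\kappa$ and take $\delta$ as in (2). Consider $z$ and $p\in V$ with $\|z-\bar x\|<\delta$, $\|p-\bar p\|<\delta$ and $\alpha:=f_p(z)>0$. By Theorem 1 there is $q\in\mathcal G_V^*(z)$ with $\|q-p\|=\alpha$. For $0<\tau\le1$, put $q_\tau:=q+\tau(p-q)\in V$.

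Whenever $\|q_\tau-\bar p\|<\delta$, inequality (2) provides $y_\tau\in\mathcal F^*(q_\tau)$ with $\|y_\tau-z\|\le\kappa\tau\alpha$. Since $f_p(y_\tau)\le\|p-q_\tau\|=(1-\tau)\alpha$, we have $y_\tau\ne z$ and

$$
\frac{f_p(z)-f_p(y_\tau)}{\|z-y_\tau\|}\ge\frac1\kappa .
$$

The value $\tau=1$ is always allowed, so $s_3(z,p)\ge1/\kappa$. If $\|p-\bar p\|+\alpha<\delta$, then every $\tau$ is allowed. In that case, letting $\tau\to0$ and using (3) gives $s_2(z,p)\ge s_1(z,p)\ge1/\kappa$. Hence $L_1^0$, $L_2^0$, $L_3$ and $L_3^0$ lie in $[0,\kappa]$ for every $\kappa>\bar\kappa$.

*Step 2: the four limits are at least $\bar\kappa$.* We may assume $\bar\kappa>0$. Let $0<\kappa<\bar\kappa$. Then (2) fails for every $\delta$, so there are $(x^r,p^r)\to(\bar x,\bar p)$ and $q^r\in\mathcal G^*(x^r)$ with

$$
\kappa\|q^r-p^r\|<D_r:=d(x^r,\mathcal F^*(p^r)).
$$

Metric regularity, applied to the pair $(\bar x,p^r)$, gives $D_r\le\|x^r-\bar x\|+(\bar\kappa+1)\|p^r-\bar p\|$ for large $r$. Thus $D_r\to0$ and $q^r\to\bar p$. For large $r$ we therefore have $p^r,q^r\in V$ and $\kappa f_{p^r}(x^r)<D_r$.

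Take $h_r$ from Lemma 1, with center $x^r$ and $0<\varepsilon<D_r-\kappa f_{p^r}(x^r)$. The function $\kappa f_{p^r}+h_r$ is coercive and, by Theorem 1, lower semicontinuous. Let $z^r$ be a minimizer. Comparison with $x^r$ gives

$$
\kappa f_{p^r}(z^r)+\|z^r-x^r\|\le\kappa f_{p^r}(x^r)+\varepsilon<D_r .
$$

Hence $z^r\to\bar x$ and $f_{p^r}(z^r)\to0$. Also $z^r\notin\mathcal F^*(p^r)$, by the definition of $D_r$, so $f_{p^r}(z^r)>0$. Minimality of $z^r$ means that

$$
f_{p^r}(z^r)-f_{p^r}(y)\le\kappa^{-1}\bigl(h_r(y)-h_r(z^r)\bigr)\quad\text{for all } y .
$$

Since $h_r$ is $1$-Lipschitz, this gives $s_3(z^r,p^r)\le1/\kappa$. Since $h_r$ is differentiable, it also gives $-\kappa^{-1}\nabla h_r(z^r)\in\widehat\partial f_{p^r}(z^r)$, and so $s_1(z^r,p^r)\le s_2(z^r,p^r)\le1/\kappa$.

By Step 1, these slopes are positive for large $r$. The single sequence $(z^r,p^r)$ thus shows that all four limits are at least $\kappa$. Let $\kappa\to\bar\kappa$. □

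This completes the proof of the formulas. The rest of the section concerns the printed expressions $L_1$ and $L_2$. First we show that they can exceed the modulus.

*Example 1* In $\mathbb R^2$ with the Euclidean norm, consider

$$
P(c,b):\quad\operatorname{Inf}\ |x_1|+\tfrac14x_1^2+c_1x_1+c_2x_2\quad\text{s.t. } -x_2\le b,
$$

with $\bar p=((0,1),0)$ and $\bar x=0_2$. If $\|p-\bar p\|<1$, then $|c_1|<1$ and $c_2>0$, so $\mathcal F^*(p)=\{(0,-b)\}$.

We check that the modulus is $1$. Let $\|x\|<1/4$, $\|p-\bar p\|<1/4$ and $q=(c',b')\in\mathcal G^*(x)$. If $\|q-\bar p\|<1$, then $x=(0,-b')$ and $d(x,\mathcal F^*(p))=|b-b'|\le\|p-q\|$. Otherwise $d(x,\mathcal F^*(p))<1/2<\|p-q\|$. So (2) holds with $\kappa=1$. Taking $p=\bar p$ and $x=(0,x_2)$ shows that no smaller constant works.

Now let $z_1>0$ and $|z_2|<\min\{\rho,1\}$. Optimality in the unconstrained first variable forces $c_1=-1-z_1/2$ for every $(c,b)\in\mathcal G^*(z)$. Moreover, $((-1-z_1/2,\,1),-z_2)\in\mathcal G_V^*(z)$. Therefore

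$$
f_{\bar p}(z)=1+z_1/2
$$

on this open set, and $s_1(z,\bar p)=s_2(z,\bar p)=1/2$ there. Since $\bar x$ lies in the closure of the set,

$$
L_1\ge2,\qquad L_2\ge2,\qquad\text{whereas}\quad\operatorname{reg}\mathcal G^*(\bar x\mid\bar p)=1 .
$$

*Remark 2* The failure is also visible in [3, Example 2]. There the modulus is $1$, while the nominal residual equals $1/\sqrt2$ near $(\varepsilon,0)$ for small $\varepsilon>0$, so $L_1=L_2=+\infty$. The error enters through the general slope formula in the form quoted in [3, Thm. 1], which does not require the residual to tend to zero. By Theorem 1 and Remark 1, the mapping $\mathcal G_V^*$ of Example 1 satisfies all the hypotheses of that statement.

The last result shows that the two printed expressions still agree with each other, and gives conditions under which they equal the modulus.

**Proposition 1** *Under the assumptions of Theorem 2:*

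(i) $L_1=L_2\ge\operatorname{reg}\mathcal G^*(\bar x\mid\bar p)$;

(ii) *equality holds in (i) if $f_{\bar p}$ is continuous at $\bar x$;*

(iii) *$f_{\bar p}$ is continuous at $\bar x$ if $f$ and all the $g_t$ are differentiable at $\bar x$.*

*Proof* (i) By (3) and Theorem 2, $L_1\ge L_2\ge L_2^0=\operatorname{reg}\mathcal G^*(\bar x\mid\bar p)$. To prove $L_1\le L_2$, suppose $f_p(z)>0$ and $s_1(z,p)<m$. It suffices to find points $y$ arbitrarily close to $z$ with $f_p(y)>0$ and $s_2(y,p)\le m$.

Choose $m'$ with $s_1(z,p)<m'<m$. For every sufficiently small $R>0$,

$$
f_p(y)\ge f_p(z)-m'\|y-z\|>0\quad\text{whenever }\|y-z\|\le R .
$$

Take $h$ from Lemma 1, with center $z$ and $m\varepsilon<(m-m')R$, and let $y$ minimize $f_p+mh$ over this ball. Comparison with $z$ gives $(m-m')\|y-z\|\le m\varepsilon$, so $y$ is an interior point. Hence $-m\nabla h(y)\in\widehat\partial f_p(y)$ and $s_2(y,p)\le m$.

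(ii) We have $f_p(z)\le\|p-\bar p\|+f_{\bar p}(z)\to0$ as $(z,p)\to(\bar x,\bar p)$. Thus $L_i=L_i^0$, and Theorem 2 applies.

(iii) Here, and only here, we use the KKT conditions. They are sufficient for optimality of a feasible point and, under (4), necessary [6, Ch. 7]. So there are finitely many $t_j\in T$ and $\lambda_j\ge0$ with

$$
g_{t_j}(\bar x)=\bar b_{t_j},\qquad \bar c=-\nabla f(\bar x)-\sum_j\lambda_j\nabla g_{t_j}(\bar x).
$$

Given $z$, choose subgradients $u\in\partial f(z)$ and $u_j\in\partial g_{t_j}(z)$, and put

$$
q(z):=\Bigl(-u-\sum_j\lambda_ju_j,\ \ \bar b+g(z)-g(\bar x)\Bigr).
$$

The point $z$ is feasible for $P(q(z))$ and satisfies the KKT conditions with the same $t_j$ and $\lambda_j$. Hence $q(z)\in\mathcal G^*(z)$.

If a finite convex function is differentiable at $\bar x$, its subgradients at $z$ converge to its gradient at $\bar x$ as $z\to\bar x$ [13, Cor. 24.5.1]. Therefore $q(z)\to\bar p$. For $z$ near $\bar x$ we then have $q(z)\in V$ and $0\le f_{\bar p}(z)\le\|q(z)-\bar p\|\to0$. □
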